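# A Short Proof of the Regret Bound for Safe Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must obey an unknown safety constraint at every step has to plan over action sets estimated from its own data. Amani, Thrampoulidis and Yang proposed the algorithm SLUCB-QVI for this problem in linear Markov decision processes. They stated a regret bound $\tilde{\mathcal O}(\kappa\sqrt{d^3H^3T})$, where $d$ is the feature dimension, $H$ the horizon, $T$ the number of steps, and $\kappa$ a constant set by the safety margin. Their proof has a gap in its covering step, and the known repair treats a modified algorithm and loses a logarithmic factor. We give a short proof of the original bound for the original algorithm. One two-line lemma yields both optimism and the covering estimate. The only probabilistic results we quote are the self-normalized martingale inequality, Hoeffding's lemma and Azuma's inequality.

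## 1 Introduction

In safe reinforcement learning (RL), an agent learns to collect reward without ever playing an action whose unknown cost exceeds a threshold. Amani, Thrampoulidis and Yang [2] studied this problem in linear Markov decision processes (MDPs). Their algorithm, SLUCB-QVI, runs optimistic least-squares value iteration [4] over pessimistic estimates of the safe action sets. Their main theorem says that safety costs only a factor $\kappa$ in regret.

The estimated sets cause two difficulties. First, they may exclude the optimal action, which threatens optimism. In [2] this is handled by a long computation of the largest feasible weight for mixing the optimal action with a known safe one. Second, the sets depend on the data, so a cover of the action-value functions does not give a cover of the value functions. Roknilamouki et al. [9] noticed this and handled it by a separate argument, for a modified algorithm.

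In this paper, we prove the main theorem of [2] from three observations.

1. Both difficulties ask how far an action feasible for one constraint must move toward the safe action to become feasible for another. Lemma 1 answers this without computing a mixing weight.
2. An exact formula for the pessimistic cost (Proposition 1) replaces the state-by-state confidence sets by one noise vector. It also gives the constraint the same form as the objective, so one perturbation estimate serves both.
3. The regret bound is vacuous unless $\kappa$ and the confidence radius are at most $\sqrt T$. Crude polynomial estimates therefore suffice, and no logarithm of the safety margin appears.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. For a positive semidefinite matrix $N$, we set $\|x\|_N=\sqrt{x^\top Nx}$ and denote its pseudo-inverse by $N^+$. Also, $[n]=\{1,\dots,n\}$.

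### 1.1 Problem formulation

**Finite-horizon Markov decision process.** The MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernels $\mathbb P_h$, and rewards and costs $r_h,c_h:\mathcal S\times\mathcal A\to[0,1]$. There are $K$ episodes with arbitrary initial states, and $T=KH$. At step $h$ of episode $k$, the agent plays $a_h^k$ in state $s_h^k$. It observes $r_h^k=r_h(s_h^k,a_h^k)$, the noisy cost $z_h^k=c_h(s_h^k,a_h^k)+\epsilon_h^k$, and the next state $s_{h+1}^k$.

**Safety constraint.** An action $a$ is safe at $(s,h)$ if $c_h(s,a)\le\tau$, where $\tau$ is known. A policy $\pi:\mathcal S\times[H]\to\mathcal A$ is safe if all its actions are.

**Goal.** Let $[\mathbb P_hV](s,a)$ be the mean of $V$ under $\mathbb P_h(\cdot|s,a)$. Starting from $V_{H+1}^\pi=V_{H+1}^*=0$, define

$$V_h^\pi(s)=(r_h+\mathbb P_hV_{h+1}^\pi)(s,\pi(s,h)),\qquad Q_h^*=r_h+\mathbb P_hV_{h+1}^*,\qquad V_h^*(s)=\sup_{a:\,c_h(s,a)\le\tau}Q_h^*(s,a).$$

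These functions take values in $[0,H]$. The agent seeks safe policies $\pi_k$ with small regret

$$R_K=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

**Linear function approximation.** Assumptions 1–5 are those of [2].

**Assumption 1 (Linear MDP).** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, unknown $d$-tuples of measures $\mu_h$, and unknown $\theta_h,\gamma_h\in\mathbb R^d$,

$$\mathbb P_h(\cdot|s,a)=\langle\mu_h(\cdot),\phi(s,a)\rangle,\qquad r_h=\langle\theta_h,\phi\rangle,\qquad c_h=\langle\gamma_h,\phi\rangle .$$

Put $\mathcal D(s)=\{\phi(s,a):a\in\mathcal A\}$ and $\phi_h^k=\phi(s_h^k,a_h^k)$. Both $c_h$ and $Q_h^*$ are linear in the feature $x=\phi(s,a)$, and we write $c_h(x)$ and $Q_h^*(x)$ for these linear functions. As is implicit in [2], the maxima in the algorithm are attained and suprema over actions are measurable in the state.

### 1.2 Related works

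**Safe RL in linear MDPs:** The algorithm and the statement of Theorem 1 are due to [2], which imports its concentration step from the unconstrained analysis of Jin et al. [4]. The closest work is [9], which explains why that import is invalid. The insight that star convexity makes the value function stable under changes of the estimated constraint is theirs. They analyze an algorithm with a different cost estimator and bonus, taking regularizer $1$ and safe actions of cost zero, and their bound has an extra factor $\sqrt{\log(1/\tau)}$. Our use of a net and our final regret summation follow [4].

**Safe linear bandits and error bounds:** Moving the optimal action toward a safe one, and paying with a larger bonus, comes from safe bandits [5, 7]; see [6] for star convex sets. The projected cost estimator and the norm comparison reproved in Appendix A.1 appear in [7]. Measuring the confidence width at the shortened action appears in [3]. Lemma 1 is a version of the classical Slater-point argument for error bounds [8], and discarding the range in which a regret bound is vacuous is folklore. What is new here is the combination of these ideas into one short proof of the original statement.

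## 2 Safe Linear UCB Q/V Iteration

**Assumption 2 (Non-empty safe sets).** Each state $s$ has a known action $a_0(s)$ whose costs $\tau_h(s)=c_h(s,a_0(s))$ are known and less than $\tau$.

**Notations.** Let $x_s=\phi(s,a_0(s))$. This vector is nonzero, since every feature $x$ satisfies $\langle\mu_h(\mathcal S),x\rangle=1$. Let $\Pi_s$ be the orthogonal projection onto $x_s^\perp$, and put

$$\Delta_h(s)=\tau-\tau_h(s),\qquad \gamma_{h,s}^0=\tau_h(s)\,x_s/\|x_s\|^2=(I-\Pi_s)\gamma_h .$$

Thus $\gamma_{h,s}^0$ is the part of $\gamma_h$ that the agent knows at $s$.

**Algorithm 1 (SLUCB-QVI [2]).** The parameters are $\lambda$, $\beta$ and $\kappa_h(s)$. In episode $k$, set $V_{H+1}^k=0$. For $h=H,\dots,1$, compute

$$A_h^k=\lambda I+\sum_{j<k}\phi_h^j(\phi_h^j)^\top,\qquad b_h^k=\sum_{j<k}\phi_h^j\big(r_h^j+V_{h+1}^k(s_{h+1}^j)\big).$$

Then, with $A=A_h^k$ and $N=(\Pi_sA\Pi_s)^+$, set

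$$\gamma_{h,s}^k=N\sum_{j<k}\phi_h^j\big(z_h^j-\langle\gamma_{h,s}^0,\phi_h^j\rangle\big),\qquad U_h^k(s,x)=\langle\gamma_{h,s}^0+\gamma_{h,s}^k,x\rangle+\beta\|x\|_N,$$

$$q_h^k(s,x)=x^\top A^{-1}b_h^k+\kappa_h(s)\beta\|x\|_{A^{-1}},\tag{1}$$

$$V_h^k(s)=\max\big\{\min(q_h^k(s,x),H):\ x\in\mathcal D(s),\ U_h^k(s,x)\le\tau\big\}.\tag{2}$$

Play a policy $\pi_k$ that attains the maxima in (2).

### 2.1 Overview

The function $U_h^k$ is a pessimistic cost and $q_h^k$ is an optimistic value. The matrix $\Pi_sA\Pi_s$ is called $\mathbf A_{h,s}^k$ in [2], and $N$ is its inverse on $x_s^\perp$. The cost estimate varies with $s$, but one vector controls it at every state:

$$\xi_h^k=\sum_{j<k}\epsilon_h^j\phi_h^j-\lambda\gamma_h,\qquad \mathcal E_1=\big\{\|\xi_h^k\|_{(A_h^k)^{-1}}\le\beta\ \text{ for all }h,k\big\}.$$

**Proposition 1.** With $A$ and $N$ as in Algorithm 1,

$$U_h^k(s,x)=c_h(x)+x^\top N\xi_h^k+\beta\|x\|_N.\tag{3}$$

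On $\mathcal E_1$, we have $0\le U_h^k(s,x)-c_h(x)\le2\beta\|x\|_{A^{-1}}$ for all $s,x,h,k$. In particular, every $\pi_k$ is safe on $\mathcal E_1$.

## 3 Theoretical guarantees of SLUCB-QVI

**Assumption 3 (Subgaussian noise).** Given the history up to and including $a_h^k$, the noise $\epsilon_h^k$ is centered and $\sigma$-subGaussian.

**Assumption 4 (Boundedness).** We have $\|\phi(s,a)\|\le1$ and $\|\mu_h(\mathcal S)\|,\|\theta_h\|,\|\gamma_h\|\le\sqrt d$. If the measures are signed, the bound refers to their total variations.

**Assumption 5 (Star convex sets).** For each $x\in\mathcal D(s)$, the segment from $x$ to $x_s$ lies in $\mathcal D(s)$.

**Theorem 1 (Regret of SLUCB-QVI).** Let Assumptions 1–5 hold, and let $\delta\in(0,1/2)$ and $\lambda>0$. Put $\Lambda=\max\{1,\lambda/d,1/(\lambda T)\}$ and take any $c_\beta\ge14\sqrt\Lambda$. Set

$$\beta=\max\left(\sigma\sqrt{d\log\frac{2+2T/\lambda}{\delta}}+\sqrt{\lambda d},\ \ c_\beta dH\sqrt{\log\frac{dT}\delta}\right),\qquad\kappa_h(s)=\frac{2H}{\Delta_h(s)}+1,$$

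and $\kappa=\sup_{s,h}\kappa_h(s)$. With probability at least $1-2\delta$,

$$R_K\le2H\sqrt{T\log\frac{dT}\delta}+(1+\kappa)\beta\sqrt{2dHT\log\Big(1+\frac K{d\lambda}\Big)}.\tag{4}$$

If $\lambda\le K$, then on the same event every $\pi_k$ is safe.

For $1/T\le\lambda\le d$, the absolute constant $c_\beta=14$ works. This is Theorem 1 of [2], with the same parameters, probability and bound. That theorem leaves $\lambda$ unspecified, while the lemma it imports from [4] takes $\lambda=1$. Appendix C shows that no single constant can serve all $\lambda$. We do not claim that $\sqrt\Lambda$ is the best dependence outside the range above.

### 3.1 Proof sketch of Theorem 1

This section states the steps, and Appendix A completes their proofs. Throughout, put

$$L=\log\big(1+K/(d\lambda)\big),\qquad B=\sqrt{2dHTL}.$$

**Theorem 2 (Theorem 1 and Lemma 10 in [1]).** Let $(\mathcal F_j)$ be a filtration. Let $x_j\in\mathbb R^d$ be $\mathcal F_{j-1}$-measurable with $\|x_j\|\le1$. Let $\omega_j$ be $\mathcal F_j$-measurable with $\mathbb E[e^{u\omega_j}|\mathcal F_{j-1}]\le e^{u^2R^2/2}$ for all real $u$. Put $A_n=\lambda I+\sum_{j\le n}x_jx_j^\top$. For $p\in(0,1)$, with probability at least $1-p$,

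$$\Big\|\sum_{j\le n}\omega_jx_j\Big\|_{A_n^{-1}}^2\le R^2\big(dL+2\log(1/p)\big)\qquad\text{for all }n\le K.$$

Star convexity enters only through the next lemma.

**Lemma 1 (Retreat toward the safe action).** Let $f,g:\mathbb R^d\to\mathbb R$ be convex with $f(x_s)=g(x_s)=\tau_h(s)$. For every $x\in\mathcal D(s)$ with $f(x)\le\tau$, there is $t\in[0,1]$ such that the point $y=(1-t)x+tx_s\in\mathcal D(s)$ satisfies

$$g(y)\le\tau\qquad\text{and}\qquad t\,\Delta_h(s)\le|g(y)-f(y)|.$$

*Proof.* If $g(x)\le\tau$, take $t=0$. Otherwise, continuity gives $t$ with $g(y)=\tau$, and convexity gives $f(y)\le\tau-t\Delta_h(s)$. ∎

Appendix A.5 shows that (4) is trivial unless

$$d\ge2,\qquad\lambda\le K,\qquad\kappa\beta\le\sqrt K.\tag{5}$$

By (1)–(3), the function $V_h^k$ depends on the data only through $(A_h^k,b_h^k,\xi_h^k)$. Put $M=2T+1/\lambda$. Let $\Psi$ be the set of triples $\psi=(A,b,\xi)$ with $A$ symmetric and

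$$A\succeq I/M,\qquad\|\psi\|:=\max(\|A\|,\|b\|,\|\xi\|)\le M.$$

Define $q_{h,\psi}$ and $U_{h,\psi}$ by substituting $\psi$ for $(A_h^k,b_h^k,\xi_h^k)$ in (1) and (3). Let $V_{h,\psi}(s)$ be

$$\sup\{q_{h,\psi}(s,x):\ x\in\mathcal D(s),\ U_{h,\psi}(s,x)\le\tau\},$$

clipped to $[0,H]$. The point $x_s$ is always feasible, because $Nx_s=0$ gives $U_{h,\psi}(s,x_s)=\tau_h(s)$. The classes $\mathcal V_h=\{V_{h,\psi}:\psi\in\Psi\}$ and $\mathcal V_{H+1}=\{0\}$ are not random.

Applying Lemma 1 to two estimated costs gives stability.

**Lemma 2 (Stability).** Assume (5). If $\psi,\psi'\in\Psi$ and $\|\psi-\psi'\|\le\eta\le1$, then $\|V_{h,\psi}-V_{h,\psi'}\|_\infty\le M^{10}\sqrt\eta$.

A union bound over a net then controls the transition noise. Define

$$m_h^k(V)=\sum_{j<k}\phi_h^j\big(V(s_{h+1}^j)-[\mathbb P_hV](s_h^j,a_h^j)\big),$$

$$\mathcal E_2=\big\{\|m_h^k(V)\|_{(A_h^k)^{-1}}+2H\sqrt{\lambda d}\le\beta\ \text{ for all }h,k\text{ and }V\in\mathcal V_{h+1}\big\}.$$

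**Lemma 3 (Concentration).** If $d\ge2$ and $\lambda\le K$, then $\mathcal E_1$ holds with probability at least $1-\delta$. Under (5), $\mathcal E_2$ holds with probability at least $1-\delta/2$.

Applying Lemma 1 to the true and the estimated cost gives optimism.

**Lemma 4 (Optimism).** Assume (5). On $\mathcal E_1\cap\mathcal E_2$, for all $h,k$, we have $V_h^k\ge V_h^*$ and $V_h^k\in\mathcal V_h$. Moreover, for $x=\phi(s,a)$,

$$\big|x^\top(A_h^k)^{-1}b_h^k-(r_h+\mathbb P_hV_{h+1}^k)(s,a)\big|\le\beta\|x\|_{(A_h^k)^{-1}}.\tag{6}$$

Theorem 1 follows by summing the bonuses along the played trajectories.

## 4 Extension to randomized policy selection

The same argument applies to the variant RSLUCB-QVI of [2]. A policy now chooses a distribution $\nu$ over actions. It is safe if its mean feature $x_\nu=\mathbb E_{a\sim\nu}\phi(s,a)$ satisfies $c_h(x_\nu)\le\tau$, and regret is measured against the best such policy. The algorithm maximizes $\mathbb E_{a\sim\nu}\,q_h^k(s,\phi(s,a))$ subject to $U_h^k(s,x_\nu)\le\tau$. Its value $V_h^k(s)$ is this maximum, capped at $H$.

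**Theorem 3 (Regret of RSLUCB-QVI).** Let Assumptions 1–4 hold, let $\lambda\ge1$ and $\delta\in(0,1/3)$, and choose the parameters as in Theorem 1. With probability at least $1-3\delta$,

$$R_K\le2H\sqrt{T\log(dT/\delta)}+1.6\,(1+\kappa)\beta\big(B+\log(1/\delta)\big).$$

If $\lambda\le K$, then on the same event every $\pi_k$ is safe.

The secondary bound stated in [2, Theorem 3] has second term $2(1+\kappa)\beta B$. Theorem 3 implies it whenever $\delta\ge e^{-B/4}$; we do not claim that exact form for smaller $\delta$. The proof is in Appendix B.

## 5 Conclusion

The regret bound of [2] holds for SLUCB-QVI as originally defined, with no extra logarithm of the safety margin. Beyond the unconstrained analysis, the proof needs a formula for the pessimistic cost and two uses of one segment argument. The method relies on star convexity or randomization, so it does not cover the non-star-convex setting of [9].

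## A SLUCB-QVI proofs

We drop the indices $h,k,s$ when they are fixed. Note that $\beta\ge H$, $\beta^2\ge\lambda d$, $\kappa\ge\max(1,1/\Delta)$ and $M>2$.

### A.1 Proof of Proposition 1

For any orthogonal projection $\Pi$ and any $A\succ0$, the symmetric matrix $N=(\Pi A\Pi)^+$ satisfies

$$N=N\Pi=\Pi N,\qquad NA\Pi=\Pi AN=\Pi.\tag{7}$$

Take $\Pi=\Pi_s$. Since $z^j-\langle\gamma^0,\phi^j\rangle=\langle\Pi\gamma,\phi^j\rangle+\epsilon^j$, we get

$$\gamma_{h,s}^k=N\Big((A-\lambda I)\Pi\gamma+\sum_{j<k}\epsilon^j\phi^j\Big)=\Pi\gamma+N\xi.$$

Adding $\gamma^0=(I-\Pi)\gamma$ proves (3).

By (7), $NAN=N$. So $A^{1/2}NA^{1/2}$ is an orthogonal projection, and hence $N\preceq A^{-1}$. On $\mathcal E_1$, Cauchy–Schwarz gives $|x^\top N\xi|\le\beta\|x\|_N$. Therefore $0\le U(x)-c(x)\le2\beta\|x\|_N\le2\beta\|x\|_{A^{-1}}$. ∎

### A.2 Proof of Lemma 2

Primes refer to $\psi'$. Both $q$ and $U-c$ have the form

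$$x\mapsto x^\top Nv+\rho\|x\|_N,\qquad N=(\Pi A\Pi)^+,$$

with $(\Pi,v,\rho)=(I,b,\kappa_h(s)\beta)$ and $(\Pi_s,\xi,\beta)$ respectively. In both cases $\|N\|,\|v\|,\rho\le M$. Such a function is convex and $2M^2$-Lipschitz in $x$.

By (7), $N-N'=N(A'-A)N'$, so $\|N-N'\|\le M^2\eta$. Using $|\sqrt u-\sqrt{u'}|\le\sqrt{|u-u'|}$, we obtain on the unit ball

$$|q-q'|,\ |U-U'|\ \le\ M^3\eta+M\eta+M^2\sqrt\eta\ \le\ \alpha:=3M^3\sqrt\eta.$$

Let $x$ be feasible for $\psi$. Lemma 1 with $f=U$ and $g=U'$ gives $y$ feasible for $\psi'$, with $t\le\alpha/\Delta\le M\alpha$. Since $\|x-y\|\le2t$,

$$q(x)-q'(y)\le4M^2t+\alpha\le15M^6\sqrt\eta\le M^{10}\sqrt\eta.$$

Take the supremum over $x$, clip to $[0,H]$, and exchange the roles of $\psi$ and $\psi'$. ∎

### A.3 Proof of Lemma 3

For each $h$, we use Theorem 2 with $x_j=\phi_h^j$, where $\mathcal F_{j-1}$ is the history up to and including $a_h^j$.

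*The event $\mathcal E_1$.* Take $\omega_j=\epsilon_h^j$, $R=\sigma$ and $p=\delta/H$. Since $d\ge2$ and $H\le T/\lambda$,

$$dL+2\log\frac H\delta\le d\log\frac{H+T/\lambda}\delta\le d\log\frac{2T/\lambda}\delta.$$

Also $\|\lambda\gamma_h\|_{A^{-1}}\le\sqrt{\lambda d}$. The triangle inequality and a union bound over $h$ prove the first claim.

*The event $\mathcal E_2$.* The set $\Psi$ lies in a ball of radius $M$ in a normed space of dimension at most $3d^2$. By volume comparison, a maximal $M^{-24}$-separated subset of $\Psi$ has size

$$n\le(1+2M^{25})^{3d^2}\le M^{81d^2}.$$

By Lemma 2, every $V\in\mathcal V_{h+1}$ is then uniformly within $M^{-2}$ of one of at most $n$ fixed functions $V':\mathcal S\to[0,H]$.

Apply Theorem 2 to $m_h^k(V')$ for each pair $(h,V')$, with $p=\delta/(2Hn)$. Hoeffding's lemma allows $R=H/2$. Since $L\le2\log M$ and $2H\le M$, with probability at least $1-\delta/2$ we have, for all $h,k,V'$,

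$$\|m_h^k(V')\|_{A^{-1}}^2\le\frac{H^2}4\Big(2d\log M+2\log\frac M\delta+162d^2\log M\Big)\le49d^2H^2\log\frac M\delta.$$

Replacing $V'$ by $V$ changes the norm by at most $K\cdot2M^{-2}\sqrt M\le1$. Hence $\|m_h^k(V)\|_{A^{-1}}\le8dH\sqrt{\log(M/\delta)}$.

Finally, let $\iota=\log(dT/\delta)>1$. From $M\le3T\Lambda$ we get $\log(M/\delta)\le2\iota+\log\Lambda\le2\Lambda\iota$. As $\lambda\le d\Lambda$,

$$\|m_h^k(V)\|_{A^{-1}}+2H\sqrt{\lambda d}\le(8\sqrt2+2)\,dH\sqrt{\Lambda\iota}\le\beta.\qquad∎$$

### A.4 Proof of Lemma 4

Fix $k$ and induct backward on $h$. Suppose that $V=V_{h+1}^k$ lies in $\mathcal V_{h+1}$ and satisfies $V\ge V_{h+1}^*$. This holds for $h=H$.

*Regression.* Put $w=\theta_h+\int V\,d\mu_h$. Then $r_h+\mathbb P_hV=\langle w,\phi\rangle\ge Q_h^*$ and $\|w\|\le2H\sqrt d$. The definition of $b$ gives $b-Aw=m_h^k(V)-\lambda w$. On $\mathcal E_2$ this vector has $A^{-1}$-norm at most $\beta$, and Cauchy–Schwarz gives (6).

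*Optimism.* Let $x\in\mathcal D(s)$ be safe. Apply Lemma 1 with $f=c_h$ and $g=U_h^k(s,\cdot)$. By Proposition 1, it gives a feasible $y$ with $t\Delta\le2\beta\|y\|_{A^{-1}}$. Using (6), the value of $\kappa_h(s)$, and the linearity of $Q_h^*$,

$$q_h^k(s,y)\ \ge\ Q_h^*(y)+\frac{2H}\Delta\beta\|y\|_{A^{-1}}\ \ge\ (1-t)Q_h^*(x)+tH\ \ge\ Q_h^*(x).$$

Here we used $Q_h^*(x_s)\ge0$ and $Q_h^*(x)\le H$. Thus $V_h^k(s)\ge Q_h^*(x)$ for every safe $x$, which means $V_h^k\ge V_h^*$.

*Membership.* We have $A\succeq\lambda I\succeq I/M$. By (5) and $\mathcal E_1$,

$$\|A\|\le2K,\qquad\|b\|\le K(1+H),\qquad\|\xi\|\le\beta\sqrt{2K}\le2K.$$

So $\psi=(A,b,\xi)$ lies in $\Psi$. Since $V_h^k\ge V_h^*\ge0$, clipping at zero has no effect, and $V_h^k=V_{h,\psi}\in\mathcal V_h$. ∎

### A.5 Proof of Theorem 1

*Reduction to (5).* If $d=1$, the identity $\mu_h(\mathcal S)\phi(s,a)=1$ makes all features equal. Then every action is safe and $R_K=0$. So let $d\ge2$. For $\lambda\le K$, Lemma 3 and Proposition 1 give safety on the event $\mathcal E_1$, of probability at least $1-\delta$.

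Since $R_K\le T$, the bound (4) holds surely if $(1+\kappa)\beta B\ge T$. Otherwise $2d(1+\kappa)^2\beta^2L<K$. The inequality $\log(1+u)\ge u/(1+u)$ gives $L\ge K/(K+d\lambda)\ge K/(K+\beta^2)$, so

$$2d(1+\kappa)^2\beta^2<K+\beta^2.$$

Hence $\lambda\le\beta^2\le\kappa^2\beta^2\le K$, which is (5).

*Summation.* Define

$$W_h^k=\max(V_h^k-V_h^{\pi_k},0),\qquad u_h^k=\min\big(1,\|\phi_h^k\|_{(A_h^k)^{-1}}\big),\qquad\zeta_h^k=[\mathbb P_hW_{h+1}^k](s_h^k,a_h^k)-W_{h+1}^k(s_{h+1}^k).$$

Work on $\mathcal E_1\cap\mathcal E_2$. By (6), together with $V_h^k\le H\le\beta$ and $V_{h+1}^k\ge0$,

$$V_h^k(s_h^k)\le(r_h+\mathbb P_hV_{h+1}^k)(s_h^k,a_h^k)+(1+\kappa)\beta u_h^k.$$

Subtracting the Bellman equation for $\pi_k$ and taking positive parts gives

$$W_h^k(s_h^k)\le W_{h+1}^k(s_{h+1}^k)+\zeta_h^k+(1+\kappa)\beta u_h^k.\tag{8}$$

By optimism,

$$R_K\le\sum_kW_1^k(s_1^k)\le\sum_{k,h}\zeta_h^k+(1+\kappa)\beta\sum_{k,h}u_h^k.$$

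On the whole probability space, $W_h^k$ takes values in $[0,H]$ and is determined before episode $k$. So the $\zeta_h^k$ are martingale differences bounded by $H$. By Azuma's inequality, with probability at least $1-\delta/2$,

$$\sum_{k,h}\zeta_h^k\le H\sqrt{2T\log(2/\delta)}\le2H\sqrt{T\log(dT/\delta)}.$$

For the second sum we use the elliptical potential argument of [1]. We have $\det A_h^{k+1}=\big(1+\|\phi_h^k\|^2_{(A_h^k)^{-1}}\big)\det A_h^k$, and $\min(1,v)\le2\log(1+v)$ for $v\ge0$. Together with the AM–GM inequality for eigenvalues, these give

$$\sum_k(u_h^k)^2\le2\log\det(A_h^{K+1}/\lambda)\le2dL.$$

By Cauchy–Schwarz, $\sum_{k,h}u_h^k\le B$. This proves (4), and the total failure probability is at most $\delta+\delta/2+\delta/2=2\delta$. ∎

## B Randomized SLUCB-QVI proofs

*Proof of Theorem 3.* The mean features at $s$ form a convex subset of the unit ball, so Lemma 1 holds with this set in place of $\mathcal D(s)$. For $x=x_\nu$ it returns $y=x_{\nu_t}$, where $\nu_t$ plays $a_0(s)$ with probability $t$ and otherwise samples from $\nu$.

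Write $\bar q(\nu)=\mathbb E_{a\sim\nu}\,q(\phi(s,a))$, and define $V_{h,\psi}$ with objective $\bar q(\nu)$ and constraint $U(x_\nu)\le\tau$. Lemma 2 keeps its proof, because

$$\bar q(\nu)-\bar q(\nu_t)=t\,\mathbb E_{a\sim\nu}[q(\phi(s,a))-q(x_s)]\le4M^2t.$$

Lemma 4 keeps its proof, because $\bar q(\nu_t)\ge q(y)$ by Jensen's inequality. The bound $|y^\top A^{-1}b-\langle w,y\rangle|\le\beta\|y\|_{A^{-1}}$ holds for every vector $y$, and $\langle w,y\rangle\ge Q_h^*(y)$ extends to mean features by averaging. Proposition 1, Lemma 3 and the reduction to (5) are unchanged.

Since $\lambda\ge1$, every feature has $A^{-1}$-norm at most $1$. Averaging (6) over the action therefore gives (8) with two changes: the first term of $\zeta_h^k$ is averaged over the action, and $u_h^k$ is replaced by its conditional mean $\bar u_h^k$ before the action is drawn. Azuma's inequality applies as before.

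Let $\chi=1-1/e$. Since $e^{-u}\le1-\chi u$ on $[0,1]$, the partial sums of $\chi\bar u_h^k-u_h^k$ have exponentials that form a supermartingale. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{k,h}\bar u_h^k\le\chi^{-1}\Big(\sum_{k,h}u_h^k+\log\frac1\delta\Big)\le1.6\Big(B+\log\frac1\delta\Big).\qquad∎$$

## C The constant cannot be uniform in the regularizer

This example is not used above. It shows that (4) fails if $c_\beta$ is fixed and $\lambda$ is unrestricted.

Take $d=2$, $H=36$, $\delta=1/4$, $\sigma=0$, zero costs and $\tau=2H$, so that $\kappa=2$. The states are $0,1,2$, and each episode starts at $0$. The actions are $a\in[0,1/2]$, with $a_0=0$. With $e_1,e_2$ the standard basis, let

$$\phi(0,a)=ae_1+(1-a)e_2,\qquad\phi(1,a)=e_1,\qquad\phi(2,a)=e_2,\qquad\theta_h=(1,\tfrac12).$$

Let the $i$-th component of $\mu_h$ be the point mass at state $i$. Assumptions 1–5 hold. At state $0$, the action $a=1/2$ has value $3H/4$, and $a=0$ has value $H/2$.

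Take $\lambda=\sqrt K$, with $K$ large enough that $\beta=\sqrt{2\lambda}$. Suppose the first $n\ge0$ episodes began with $a=0$, so that every feature played was $e_2$. Put $\rho=n/(n+\lambda)$. In the next episode $q_h(e_1)=\sqrt8$, and backward induction gives

$$q_h(e_2)=\Big(\frac\rho2+\sqrt{8(1-\rho)}\Big)\sum_{i=0}^{H-h}\rho^i\le\frac H2+\sqrt{8H}<H.$$

The inequality uses that the sum is at most $\min\{H,1/(1-\rho)\}\le\sqrt{H/(1-\rho)}$. The same formula gives

$$q_1(e_2)\ge\frac H2\rho^H+\sqrt8\,(1-\rho^H)\ge q_1(e_1).$$

Since $q_1$ is strictly convex on the segment from $e_1$ to $e_2$, the action $a=0$ is again the unique maximizer. Thus $R_K=T/4$ surely, whereas the right side of (4) is $O(K^{3/4}\sqrt{\log K})$.
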